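# WHEN HAAR IS TOO MUCH: PERFECT SECRECY BY ROTATIONS WITH A KEY NEARLY AS SHORT AS THE MESSAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned communication systems transmit real-valued codewords. A secret rotation is a natural way to encrypt them, because it changes neither the transmit power nor the statistics of Gaussian noise. A Haar rotation of $\mathbb R^m$ is perfectly secret, but it spends $m(m-1)/2$ real key parameters on a constant-power message that has only $m-1$. In this work, we ask how much of this key is needed. We measure a key by the dimension of its distribution, which bounds the number of key bits per bit of precision. We first prove lower bounds, including topological ones for smoothly parametrised keys. We then construct a random rotation that sends every unit vector to an exactly uniform point and has key dimension at most $2\lceil m/2\rceil$. Among distributions on $SO(m)$, this is optimal to within one for every $m$. The key distribution is a fractal built from the division algebras used in space-time coding.

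## 1 INTRODUCTION

Joint source-channel coding relies on nearby channel symbols carrying similar meanings, so a cipher placed inside such a code should preserve distances. Anonymous (2026) achieves this by multiplying the $m$ private channel symbols by a Haar orthogonal matrix. The ciphertext is then independent of the message. That work also proposes a Lie group latent layer, partly because its key is smaller: 45 parameters in place of 4950 at the sizes considered there. Shannon (1949) requires only that the key be as large as the message, which has dimension $m-1$. We ask whether rotations can come close to this bound with exactly zero leakage.

The published methods we know of have either quadratic keys or weaker secrecy. Haar measure on any closed subgroup that is transitive on the sphere is perfectly secret, but every such subgroup has dimension at least $m^2/8$ (Montgomery & Samelson, 1943; Borel, 1949). Kac's walk makes a vector approximately uniform using $O(m\log m)$ angles (Pillai & Smith, 2017), and Lu et al. (2023) build approximate scramblers from it. Yu et al. (2016) use finite codebooks of orthogonal matrices under a distortion-based secrecy criterion.

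Our tools come from other parts of communication theory. Division algebras give matrix lattices with determinants bounded away from zero (Sethuraman et al., 2003; Belfiore & Rekaya, 2003), and we use the algebras of Elia et al. (2007). Oggier & Hassibi (2007) combine division algebras with the Cayley transform to obtain fully diverse unitary codes. Vatedka et al. (2015) obtain perfect secrecy for an additive relay by sampling band-limited densities on lattices. Using a non-vanishing norm to keep a dual lattice away from unwanted frequencies is the idea behind the cubature rule of Frolov (1976).

Our main finding is that these tools give perfect secrecy by rotations at almost Shannon's key size. Our contributions are the following:

1. We show that key dimension $m-1$ is necessary, and that $m$ is necessary on $SO(m)$ for odd $m$ (Theorem 1). Smooth keys can need substantially more (Proposition 1).
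2. We construct a perfectly secret rotation of key dimension at most $2\lceil m/2\rceil$ (Theorem 2), and a smooth one with $2m-3$ parameters (Proposition 4).
3. We show that one key of dimension at most $2nr$ protects $r$ frames of $n$ complex symbols exactly as a Haar unitary does, while $2nr-r^2$ is necessary (Theorem 3).

## 2 ROTATION CIPHERS AND THEIR KEYS

In this section we define the model, state the limitations, and then build the cipher. All proofs are in Appendix A.1.

### 2.1 General Model

#### 2.1.1 Secrecy

Let $m\ge2$. The message is a unit vector $x\in\mathbb R^m$. A *cipher* is a random matrix $\Omega\in O(m)$, independent of the message. The transmitter sends $\Omega x$, the eavesdropper observes it without noise, and the receiver decrypts with $\Omega^T$.

**Definition 1** *A cipher is perfect if $\Omega x$ is uniform on the unit sphere for every unit vector $x$.*

This is the only way to have perfect secrecy: if the law of $\Omega x$ does not depend on $x$, then averaging over a uniform $x$ shows that this law is uniform.

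#### 2.1.2 Key Size

Matrices carry the real Frobenius inner product and norm.

**Definition 2** *The dimension $\dim Z$ of a random matrix $Z$ is the infimum of all $d$ such that $Z$ lies almost surely in a countable union of sets, each of which can be covered by $O(\delta^{-d})$ balls of radius $\delta$ as $\delta\to0$.*

This is the packing dimension of the law of $Z$. For a Haar rotation it equals the parameter count $m(m-1)/2$. Upper bounds on it are preserved by Lipschitz maps, countable mixtures and reweighting by a density.

It also measures key bits. Let $[\Omega]_\delta$ be $\Omega$ with its entries rounded to multiples of $\delta$. Then

$$H([\Omega]_\delta)\le(\dim\Omega+o(1))\log(1/\delta).\tag{1}$$

Indeed, for any $\eta>0$, finitely many of the sets have total probability at least $1-\eta$, and the remainder contributes at most $\eta m^2\log(1/\delta)+O(1)$. Conversely, suppose that

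$$\Pr[\|\Omega-g\|\le\delta]\le C\delta^{d}\quad\text{for all }g\text{ and }\delta>0.\tag{2}$$

Then $\dim\Omega\ge d$ and $H([\Omega]_\delta)\ge d\log(1/\delta)-O(1)$, and every set carrying $\Omega$ has Hausdorff dimension at least $d$. Our three theorems therefore also hold for Hausdorff dimension and for the information dimension of Rényi (1959).

### 2.2 Proposed Method

We first build a low-dimensional random skew-symmetric matrix, called a base. We then mix shifted and scaled copies of it and apply the Cayley transform.

#### 2.2.1 Limitations of Rotation Ciphers

**Theorem 1** *Every perfect cipher satisfies (2) with $d=m-1$. If $m$ is odd and $\Omega\in SO(m)$, it satisfies (2) with $d=m$.*

The first claim is Shannon's bound. It is attained for $m=2,4,8$ by multiplying by a uniform unit complex number, quaternion or octonion.

Call a cipher *smooth with $D$ parameters* if $\Omega=\phi(\mathrm k)$, where $\mathrm k$ has a density on an open, possibly disconnected, subset of $\mathbb R^D$ and $\phi$ is $C^2$. A key value is *regular* if, at that value, the derivative of $k\mapsto\phi(k)x$ has rank $m-1$ for every unit vector $x$.

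**Proposition 1** *Let $e\ge2$ be an integer.*

*(a) If $m=2^e+1$, a smooth cipher with at least one regular key value has $D\ge2m-3$.*

*(b) If $m=4^e+2^{e-1}$, every perfect smooth cipher has $D\ge m+2^{e-1}-2$.*

Thus smooth ciphers cannot achieve $m+O(1)$ parameters for all $m$.

#### 2.2.2 Base Distribution

Let $G$ be either $SO(m)$ or $U(n)\subset SO(m)$ with $m=2n$, and let $\mathfrak g$ be its Lie algebra. Let $\mathcal K_r$ be the cone of orthogonal projections onto $\mathfrak g$ of real $m\times m$ matrices of rank at most $r$. For a measure $\sigma$ on $\mathfrak g$, write $\hat\sigma(\xi)=\int e^{-2\pi i\langle\xi,A\rangle}d\sigma(A)$.

**Definition 3** *An $r$-base in $\mathfrak g$ is a random element of $\mathfrak g$, with all moments finite, whose law $\sigma$ satisfies $\hat\sigma(\xi)=0$ for all sufficiently large $\xi\in\mathcal K_r$.*

Let $J$ be the real matrix of multiplication by $i$. The projection from $\mathfrak{so}(2n)$ onto $\mathfrak u(n)$ is

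$$P\xi=\tfrac12(\xi+J\xi J^T).\tag{3}$$

Hence the elements of $\mathcal K_r\subset\mathfrak u(n)$ have real rank at most $4r$, and so complex rank at most $2r$. We need a lattice that stays away from such matrices. The next lemma follows from the space-time coding constructions cited above, and we prove it for completeness.

**Lemma 1** *For every $n$ there is a full-rank lattice $\Gamma\subset\mathfrak u(n)$ with $|\det_{\mathbb C}\gamma|\ge1$ for every nonzero $\gamma\in\Gamma$.*

Fix a Schwartz probability density $w$ on $\mathfrak u(n)$ with $\hat w(\xi)=0$ for $\|\xi\|\ge1$. For example, normalise $|\hat\psi|^2$, where $\psi$ is smooth and supported in the ball of radius $1/2$. For $R\ge1$, let $\Lambda_R$ be the lattice dual to $3R^{2r/n}\Gamma$, and let $v_R$ be its covolume. Define

$$\nu_R=v_R\sum_{a\in\Lambda_R}w(a)\,\delta_a,\qquad B=\sum_{j\ge1}\frac{B_j}{j!},\qquad B_j\sim\nu_{j+1}\text{ independent}.\tag{4}$$

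**Proposition 2** *Each $\nu_R$ is a probability measure, and $B$ is an $r$-base in $\mathfrak u(n)$ with $\dim B\le2nr$.*

The digit $B_j$ removes all low-rank frequencies with norm between $j!$ and $(j+1)!$. It does so with about $j^{2nr}$ typical values, whereas a full grid would use about $j^{n^2}$.

#### 2.2.3 Encryption

Call $\Omega\in G$ *$r$-perfect* if, for every $X\in\mathbb R^{m\times r}$, the matrix $\Omega X$ has the same law as it has under Haar measure on $G$. Both groups are transitive on the sphere, so 1-perfect means perfect. Let $\mathrm{Cay}(A)=(I+A)(I-A)^{-1}$. Determinants without a subscript are real.

**Proposition 3** *Let $B$ be an $r$-base in $\mathfrak g$. There is a countable positive combination $\rho$ of laws of shifted and scaled copies of $B$ such that $\det(I-A)^{-r}d\rho(A)$ is a probability measure, and under this measure $\Omega=\mathrm{Cay}(A)$ is $r$-perfect. Moreover, $\dim\Omega\le\dim B$.*

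This gives our main result.

**Theorem 2** *For every $m\ge2$ there is a perfect cipher $\Omega\in SO(m)$ with $\dim\Omega\le2\lceil m/2\rceil$. Every perfect cipher in $SO(m)$ has $\dim\Omega\ge2\lceil m/2\rceil-1$.*

The leakage bound of Anonymous (2026, Proposition 2) uses Haar measure only through the property in Definition 1, so it holds unchanged for this cipher. A different base matches Proposition 1(a).

**Proposition 4** *For every $m\ge2$ there is a perfect smooth cipher with $2m-3$ parameters, all of whose key values are regular.*

#### 2.2.4 Key Reuse

If one unitary matrix encrypts $r$ frames in $\mathbb C^n$, the eavesdropper always learns their Gram matrix. An $r$-perfect cipher reveals nothing else.

**Theorem 3** *For $1\le r\le n$ there is an $r$-perfect cipher in $U(n)$ with $\dim\Omega\le2nr$. Every $r$-perfect cipher in $U(n)$ has $\dim\Omega\ge2nr-r^2$.*

## 3 COMPARISON OF KEY SIZES

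Table 1 evaluates the bounds at two sizes from Anonymous (2026): the private block, $m=12$, and the flattened Lie group element, $m=100$.

Table 1: Key dimension for exactly zero leakage.

| $m$ | Haar on $O(m)$ | Haar on $Sp(m/4)$ | Proposition 4 | Theorem 2 | Lower bound |
|---|---|---|---|---|---|
| 12 | 66 | 21 | 21 | **12** | 11 |
| 100 | 4950 | 1275 | 197 | **100** | 99 |

The Lie group cipher on $SO(10)$ uses 45 key dimensions for a 45-dimensional message. Theorem 2 uses at most 100 for a 99-dimensional message. Per message dimension, the advantage of the group structure falls from a factor of 50 to at most $100/99$.

## 4 CONCLUSION

We have determined the key dimension of perfectly secret rotations to within one. Zero leakage costs almost nothing beyond Shannon's bound, provided that the key distribution is allowed to be fractal.

The last unit remains open in general, and for odd $m$ the gap is two if reflections are allowed. We also do not know whether regularity can be dropped from Proposition 1(a) for perfect ciphers. As with a Haar cipher, exact secrecy refers to the unrounded matrix. We have not bounded the $o(1)$ term in (1) or the running time, so the result does not yet give savings at practical precision.

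## A APPENDIX

### A.1 PROOFS

**Proof of Theorem 1.** If $\|\Omega-g\|\le\delta$, then the uniform point $\Omega x$ lies within $\delta$ of $gx$. This has probability $O(\delta^{m-1})$.

Now let $m=2l+1$ and $\Omega\in SO(m)$. It suffices to treat $\delta\le1$ and centres $g\in SO(m)$. Since $g^{-1}\Omega$ is also perfect, we may take $g=I$.

On homogeneous polynomials of degree $k$, the operator $p\mapsto\mathbb E\,p(\Omega\,\cdot)$ is zero for odd $k$ and is a projection onto the multiples of $\|x\|^k$ for even $k$. The traces of $p\mapsto p(\Omega\,\cdot)$ have generating function $\det(I-t\Omega)^{-1}$. As in Molien's formula, it follows that

$$\mathbb E\det(I-t\Omega)^{-1}=(1-t^2)^{-1},\qquad0<t<1.$$

Write the eigenvalues of $\Omega$ as $1,e^{\pm i\theta_1},\dots,e^{\pm i\theta_l}$, and put $t=e^{-s}$. The identity becomes

$$\mathbb EF_s=\frac{e^{-ls}}{1+e^{-s}},\qquad F_s=\prod_{j=1}^l\frac1{2\cosh s-2\cos\theta_j}.$$

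So $F_\delta-F_{2\delta}$ is nonnegative and has mean $O(\delta)$.

Put $u=2\cosh\delta-2\in[\delta^2,2\delta^2]$, and note that $2\cosh2\delta-2\ge4u$. If $\|\Omega-I\|\le\delta$, then $2-2\cos\theta_j\le u$ for every $j$, and therefore

$$F_\delta-F_{2\delta}\ge(2u)^{-l}-(4u)^{-l}\ge c\,\delta^{-2l}$$

for a constant $c>0$. By Markov's inequality, this event has probability $O(\delta^{2l+1})$. ∎

**Proof of Proposition 1.** (a) At a regular value, the skew-symmetric matrices $A_i=\phi^{-1}\partial_i\phi$ satisfy $\mathrm{span}_i(A_ix)=x^\perp$ for all unit $x$. The vector fields $x\mapsto A_ix$ descend to $\mathbb{RP}^{m-1}$ and span its tangent bundle. That bundle therefore has a complement of rank $D-m+1$ in a trivial bundle.

The complement has total Stiefel–Whitney class $(1+\alpha)^{-m}$ in $\mathbb F_2[\alpha]/(\alpha^m)$ (Milnor & Stasheff, 1974, §4). For $m=2^e+1$ this equals $(1+\alpha)^{-1}(1+\alpha^{m-1})^{-1}$, whose coefficient of $\alpha^{m-2}$ is 1. Hence $D-m+1\ge m-2$.

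(b) We use an odd-degree argument, as in Falikman et al. (2002). Put $b=2^{e-1}$ and $c=4^e$. If the claim fails, then after adding unused parameters we may assume $D=m+b-3$. Put $a=D-c=2b-3$.

The variety of complex $m\times D$ matrices of rank at most $c$ has codimension $ab<m$ and degree

$$\prod_{i=1}^a\prod_{j=1}^b\frac{c+i+j-1}{i+j-1}$$

(Harris & Tu, 1984). Since $c$ is a power of two exceeding $i+j-1$, each numerator has the same 2-adic valuation as its denominator. So the degree is odd. It follows that every real subspace of dimension $ab+1$ contains a nonzero real matrix of rank at most $c$. For a generic subspace this holds because non-real intersection points come in conjugate pairs, and it extends to all subspaces by compactness.

Let $k_0$ be a Lebesgue point at which the key density is positive. Consider the linear map sending $x\in\mathbb R^m$ to the derivative of $\phi(\cdot)x$ at $k_0$. Either it has a kernel or its image has dimension $m$. In both cases some unit $x$ gives a derivative of rank at most $c$.

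By Taylor's theorem, $\phi(\cdot)x$ maps the $\delta$-ball around $k_0$ to within $O(\delta^2)$ of a $c$-dimensional disc of radius $O(\delta)$. The image is covered by $O(\delta^{-c})$ balls of radius $\delta^2$, so its uniform measure on the sphere is $O(\delta^{2(m-1)-c})=O(\delta^{D+1})$. But $\Omega x$ falls in this image with probability at least a positive constant times $\delta^D$. This contradicts perfectness. ∎

**Proof of Lemma 1.** By Dirichlet's theorem, choose a prime $q\equiv1\pmod{2n}$, and then a prime $p\equiv1\pmod4$ that is a primitive root modulo $q$. Let $F$ be the degree-$n$ subfield of the $q$-th cyclotomic field. It is real and cyclic over $\mathbb Q$, and $p$ is inert in it. Let $L=F(i)$, and let $\tau$ generate $\mathrm{Gal}(L/\mathbb Q(i))$. The automorphism $\tau$ commutes with complex conjugation.

Write $p=\varpi\bar\varpi$ in $\mathbb Z[i]$. Every prime of $L$ above $p$ has residue degree at least $n$. Hence exactly one prime lies above $\varpi$, and it is unramified. Its valuation $v:L^\times\to\mathbb Z$ is $\tau$-invariant. The number $\omega=\varpi/\bar\varpi$ has $v(\omega)=1$ and $|\omega|=1$.

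For $a\in L$, let $M(a)=\mathrm{diag}(a,\tau a,\dots,\tau^{n-1}a)$. Let $S$ have entries $S_{j,j+1}=1$ and $S_{n,1}=\omega$, and zeros elsewhere. Then

$$SM(a)=M(\tau a)S,\qquad S^n=\omega I,\qquad S^*=S^{-1},\qquad M(a)^*=M(\bar a).$$

So the sums $\sum_{j=0}^{n-1}M(a_j)S^j$ form a $\mathbb Q$-algebra $\mathcal A$ of dimension $2n^2$ that is closed under $*$.

Give a nonzero term $M(a)S^j$ the weight $v(a)+j/n$. The terms of one element have distinct weights, and weights add when terms are multiplied. In a product of two nonzero elements, the product of the two lightest terms is strictly lighter than all the other products, so it cannot cancel. Thus $\mathcal A$ has no zero divisors. Being finite-dimensional, it is a division algebra.

Applying $\tau$ to the entries of $Z\in\mathcal A$ gives $SZS^{-1}$. Therefore $\det_{\mathbb C}Z\in\mathbb Q(i)$.

Since $F$ has nonzero discriminant, the real span of $M(L)$ consists of all complex diagonal matrices. Hence a $\mathbb Q$-basis of $\mathcal A$ is a real basis of $\mathbb C^{n\times n}$. As $\mathcal A$ is closed under $*$, a $\mathbb Q$-basis of its skew-Hermitian part is a real basis of $\mathfrak u(n)$. Multiply this basis by a positive integer so that all entries are algebraic integers, and let $\Gamma$ be its integer span. Every nonzero element of $\Gamma$ has a nonzero Gaussian integer as its determinant. ∎

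**Proof of Proposition 2.** *One digit.* Let $\xi\in\mathcal K_r$ with $\|\xi\|\le R$, and let $\gamma\in3R^{2r/n}\Gamma$ satisfy $\|\gamma-\xi\|\le1$. Since $\xi$ has complex rank at most $2r$, at most $2r$ complex singular values of $\gamma$ exceed 1, and none exceeds $R+1\le 2R$. So $|\det_{\mathbb C}\gamma|\le2^nR^{2r}$. A nonzero $\gamma$ would have $|\det_{\mathbb C}\gamma|\ge3^nR^{2r}$ by Lemma 1, so $\gamma=0$. Poisson summation now gives

$$\hat\nu_R(\xi)=\sum_{\gamma\in3R^{2r/n}\Gamma}\hat w(\xi-\gamma)=\hat w(\xi)\qquad(\xi\in\mathcal K_r,\ \|\xi\|\le R).\tag{5}$$

Taking $\xi=0$ shows that $\nu_R$ has mass 1.

The space $\mathfrak u(n)$ has dimension $n^2$, so $v_R=v_1R^{-2nr}$. The lattices $\Lambda_R$ have fundamental cells of uniformly bounded diameter. Comparing sums with integrals gives two facts:

- each moment of $\nu_R$ is bounded uniformly in $R$;
- a ball of radius $s\ge1$ contains at most $Cs^{n^2}R^{2nr}$ points of $\Lambda_R$.

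*Base property.* By the first fact, the series for $B$ converges almost surely and has all moments finite. Given $\xi\in\mathcal K_r$ with $\|\xi\|\ge1$, choose $j$ with $j!\le\|\xi\|<(j+1)!$. The Fourier transform of the law of $B$ at $\xi$ contains the factor $\hat\nu_{j+1}(\xi/j!)$. By (5), this factor equals $\hat w(\xi/j!)=0$.

*Dimension.* Fix $0<\eta\le1$. By the moment bound of order $2/\eta$ and the Borel–Cantelli lemma, almost surely there is an integer $K$ such that $\|B_j\|\le Kj^\eta$ for all $j$.

Fix $K$ and consider all sums whose digits satisfy these bounds. By the second fact, their first $j$ digits take at most

$$(CK^{n^2})^j\,\big((j+1)!\big)^{2nr+n^2\eta}$$

values. The remaining terms have total norm at most $2K/j!$. Both $j+1$ and $(CK^{n^2})^j$ are $(j!)^{o(1)}$. Hence these sums can be covered by $O(\delta^{-d})$ balls of radius $\delta$ for every $d>2nr+n^2\eta$. Taking the union over $K$ and letting $\eta\to0$ gives $\dim B\le2nr$. ∎

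**Proof of Proposition 3.** Identify $\mathfrak g$ with $\mathbb R^N$ through an orthonormal basis.

*Step 1: a smooth substitute for the base.* Rescale $B$ so that its law $\sigma$ satisfies $\hat\sigma(\xi)=0$ for $\xi\in\mathcal K_r$ with $\|\xi\|\ge1/2$. Let $\chi$ be a real, smooth, even function equal to 1 for $\|\xi\|\le1/2$ and to 0 for $\|\xi\|\ge1$. Since $\sigma$ has all moments, $\hat W=\chi\hat\sigma$ defines a real Schwartz function $W$, which may change sign. Poisson summation gives

$$\sum_{z\in\mathbb Z^N}W(A-z)=1.\tag{6}$$

Moreover, $\hat W=\hat\sigma$ on $\mathcal K_r$, and $\langle Y,AU\rangle=\langle YU^T,A\rangle$ for $Y,U\in\mathbb R^{m\times r}$. By Fourier uniqueness, for every $U$ the measures $\sigma$ and $W\,dA$ have the same image under $A\mapsto AU$.

*Step 2: Haar measure in Cayley coordinates.* The Cayley transform maps $\mathfrak g$ bijectively onto the elements of $G$ without eigenvalue $-1$, a set of full Haar measure. For $\Omega=\mathrm{Cay}(A)$ we have

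$$\Omega^{-1}d\Omega=2(I-A)^{-T}\,dA\,(I-A)^{-1}.\tag{7}$$

Taking the determinant of this linear map on $\mathfrak g$ gives the classical Haar density $c\det(I-A)^{-\kappa}$, with $\kappa=m-1$ for $SO(m)$ and $\kappa=n$ for $U(n)$. Put $h(A)=c\det(I-A)^{r-\kappa}$.

The matrix $(I-A)^{-1}$ has operator norm at most 1. Hence $\det(I-A)\ge1$, and $\det(I-A-E)\le(1+\|E\|)^m\det(I-A)$ for $E\in\mathfrak g$. Applying this in both directions gives, with $K=m|r-\kappa|$,

$$h(A+E)\le(1+\|E\|)^Kh(A),\qquad\|\nabla h\|\le Kh.\tag{8}$$

*Step 3: decomposing $h$.* Let $\mathcal F$ be the class of $C^1$ functions $f$ for which $f/h$ lies between two positive constants and $\|\nabla f\|/h$ is bounded. For $f\in\mathcal F$ and $0<\epsilon\le1$, define

$$Q_\epsilon f(A)=\sum_{z\in\mathbb Z^N}f(\epsilon z)\,W(A/\epsilon-z).$$

By (8), $|f(A+E)-f(A)|\le C_f\|E\|(1+\|E\|)^Kh(A)$. Take $E=\epsilon z-A$ and use (6), (8) and the rapid decay of $W$ and $\nabla W$. After enlarging $C_f$, we obtain

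$$|Q_\epsilon f-f|\le C_f\,\epsilon h,\qquad\|\nabla Q_\epsilon f\|\le C_f\,h/\epsilon,\qquad\sum_zf(\epsilon z)|W(A/\epsilon-z)|\le C_f\,h(A).\tag{9}$$

Start from $f_0=h$. Given $f_i\in\mathcal F$, choose $\epsilon_i$ so small that $|Q_{\epsilon_i}f_i-f_i|\le f_i/2$, and set $f_{i+1}=f_i-\frac12Q_{\epsilon_i}f_i$. Then $f_i/4\le f_{i+1}\le3f_i/4$, so $f_{i+1}\in\mathcal F$ and $f_i\to0$. Therefore

$$h=\sum_{i\ge0}\tfrac12Q_{\epsilon_i}f_i,\tag{10}$$

and every term is positive. Replacing each copy of $W$ by the corresponding copy of $\sigma$, we define

$$\rho=\sum_{i\ge0}\sum_{z\in\mathbb Z^N}\tfrac12\epsilon_i^Nf_i(\epsilon_iz)\,\mathrm{Law}\big(\epsilon_i(z+B)\big).$$

*Step 4: the ciphertext law is unchanged.* Let $a,b\ge0$ be bounded continuous functions on $\mathbb R^{m\times r}$, with $a$ compactly supported. The substitution $X=(I-A)U$ gives

$$\Psi(A):=\det(I-A)^{-r}\int a(X)\,b(\mathrm{Cay}(A)X)\,dX=\int a(U-AU)\,b(U+AU)\,dU.$$

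The first expression shows that $\Psi$ is bounded and that $\Psi h$ is integrable. In the second, the integrand depends on $A$ only through $AU$. Step 1 and Fubini's theorem therefore give

$$\epsilon^N\,\mathbb E\,\Psi(\epsilon(z+B))=\int\Psi(A)\,W(A/\epsilon-z)\,dA.$$

Take $\epsilon=\epsilon_i$ and multiply by $\frac12f_i(\epsilon_iz)$. Sum over $z$ by dominated convergence using (9), and then over $i$ by monotone convergence using (10). We obtain $\int\Psi\,d\rho=\int\Psi h\,dA$.

Let $\mu$ be the Cayley image of $\det(I-A)^{-r}d\rho$, and let $\mu_G$ be Haar measure. The last identity says that

$$\int a(X)\int b(\Omega X)\,d\mu(\Omega)\,dX=\int a(X)\int b(\Omega X)\,d\mu_G(\Omega)\,dX.$$

Taking $b=1$ shows that $\mu$ is a probability measure. The inner integrals are then continuous in $X$. Since $a$ is arbitrary, they agree at every $X$, so $\mu$ is $r$-perfect.

Finally, $\mathrm{Cay}$ is 2-Lipschitz by (7), and so $\dim\Omega\le\dim B$. ∎

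**Proof of Theorem 2.** The lower bound is Theorem 1. For the upper bound, let $n=\lceil m/2\rceil$ and take the 1-base $B\in\mathfrak u(n)$ from Proposition 2. View it as a real $2n\times2n$ matrix, and let $B'$ be its upper-left $m\times m$ block. Then $B'$ has all moments finite and $\dim B'\le2n$.

Every $\xi\in\mathcal K_1\subset\mathfrak{so}(m)$, padded with zeros, has the form $xy^T-yx^T$. Since $J$ is skew-symmetric, $\langle\xi,J\xi J^T\rangle=2\langle x,Jy\rangle^2\ge0$. By (3), it follows that $\|P\xi\|^2\ge\|\xi\|^2/2$.

The matrix $P\xi$ is the projection of $2xy^T$ onto $\mathfrak u(n)$, so it lies in the cone $\mathcal K_1$ of $\mathfrak u(n)$. Also $\langle\xi,B'\rangle=\langle P\xi,B\rangle$. Hence the Fourier transform of the law of $B'$ vanishes at $\xi$ whenever $\|\xi\|\ge\sqrt2$. Thus $B'$ is a 1-base in $\mathfrak{so}(m)$, and Proposition 3 gives the cipher. ∎

**Proof of Proposition 4.** We use a skew-symmetric form of the classical polynomial multiplication map. Let $E_{ij}$ be the matrix units, and let $T$ be the span of the $2m-3$ matrices

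$$A_s=\sum_{i<j,\ i+j=s}(E_{ij}-E_{ji}),\qquad3\le s\le2m-1.$$

Any nonzero $\xi\in\mathcal K_1$ can be written as $xy^T-yx^T$, where the first nonzero coordinates of $x$ and $y$ have indices $i<j$. Then $\langle\xi,A_{i+j}\rangle=2x_iy_j\ne0$. By compactness, the projection of $\xi$ onto $T$ has norm at least a fixed positive multiple of $\|\xi\|$.

A Schwartz probability density on $T$ with compactly supported Fourier transform is therefore a 1-base. Proposition 3 gives a perfect cipher in which $A$ has a density on each of countably many translates of $T$. Parametrise these translates smoothly by disjoint open cubes in $\mathbb R^{2m-3}$.

Since no nonzero $\xi\in\mathcal K_1$ is orthogonal to $T$, we have $Tu=u^\perp$ for every $u\ne0$. By (7) with $u=(I-A)^{-1}x$, every key value is regular. ∎

**Proof of Theorem 3.** Propositions 2 and 3 with $G=U(n)$ give the upper bound. For the lower bound, let $X$ be a complex orthonormal $r$-frame. Then $\Omega X$ is uniform on the compact manifold of such frames, which has real dimension $2nr-r^2$. If $\|\Omega-g\|\le\delta$, then $\|\Omega X-gX\|\le\delta$. So (2) holds with $d=2nr-r^2$. ∎
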